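# Near-Optimal Stochastic Gradient Methods for Continual Finite-Sum Minimization in Random Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many component gradients are needed to compute an $\epsilon$-approximate minimizer of every prefix of a finite sum whose $n$ terms are i.i.d. or randomly ordered. For smooth, Lipschitz and strongly convex objectives, the best previous bound is $\widetilde O(n/\epsilon^{1/3}+1/\sqrt\epsilon)$, which holds for any order (Mavrothalassitis et al., 2024). We show that the complexity in random order is
$$\widetilde\Theta\big(\min\{n,\epsilon^{-1}\}+\min\{n^2,\epsilon^{-2/3}\}\big),$$
and we also determine the dependence on the condition number. First, we give an online algorithm, DRGM, that attains this rate by updating a recursive gradient estimator along a dyadic tree. Then, we prove a matching lower bound for all randomized algorithms. It holds for i.i.d. data, even if the whole sequence is available in advance. Finally, we obtain the rate $\widetilde O(n+\min\{n^2,\epsilon^{-2/3}\})$ for nonconvex losses under the Polyak–Łojasiewicz (PL) condition when the data are deleted in random order.

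## 1 Introduction

Many learning procedures require a trained model for every prefix of a data set. This leads to the *continual finite-sum* problem
$$\min_{x\in\mathbb R^d}\Big\{\Phi_t(x):=\bar f_t(x)+h(x)\Big\},\qquad \bar f_t:=\frac1t\sum_{j=1}^t f_j,\qquad t=1,\dots,n, \tag{1}$$
where $f_j$ is the smooth loss of the $j$-th example and $h$ is a convex, possibly nonsmooth regularizer.

The order of the examples is often random. This is the case when one follows the empirical risk minimizer on an i.i.d. stream. It is also the case in data valuation, where Shapley values are estimated by shuffling the data and retraining on each prefix (Ghorbani and Zou, 2019). The latter task needs high accuracy, since it measures the effect of adding a single example.

The cost of solving one strongly convex prefix is known up to logarithmic factors. Variance reduction gives linear convergence (Johnson and Zhang, 2013; Xiao and Zhang, 2014), and accelerated methods (Lan and Zhou, 2018; Allen-Zhu, 2018) essentially match the lower bound of Woodworth and Srebro (2016). Repeating such a method at every stage costs $\widetilde O(n^2)$ gradients. Methods with growing sample sizes are cheaper (Frostig et al., 2015; Daneshmand et al., 2016), but they aim at the statistical accuracy $O(1/t)$.

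Mavrothalassitis et al. (2024) introduced the continual problem and proposed CSVRG, which uses $\widetilde O(n/\epsilon^{1/3}+1/\sqrt\epsilon)$ gradients for any order. They also showed that no linear-span ("natural") method has complexity $O(n/\epsilon^\alpha)$ with $\alpha<1/4$. They asked for the gap to be closed, particularly at the accuracy $\epsilon=1/n$ suggested by generalization bounds for i.i.d. data.

To our knowledge, the complexity for i.i.d. or shuffled data has remained open. We determine it up to logarithmic factors.

## 2 Our Contributions

Let $L$, $G$ and $\mu$ be the smoothness, Lipschitz and strong convexity constants (see Section 3). We state the results in terms of
$$\kappa:=\frac L\mu,\qquad K:=\frac{G}{\sqrt{\mu\epsilon}},\qquad \mathcal C:=\min\{n,K^2\}+\min\Big\{n^2+n^{3/2}\sqrt\kappa,\ (\kappa K^2)^{2/3},\ K^{3/2}\sqrt\kappa\Big\}.$$

### 2.1 Strongly convex optimization

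Table 1 compares our results with previous bounds.

**Table 1: Gradient complexity of solving every prefix of problem (1)**

| Algorithm | Gradient complexity | Order |
|---|---|---|
| SGD at every stage | $O(nK^2)$ | any |
| Katyusha at every stage (Allen-Zhu, 2018) | $\widetilde O(n^2+n^{3/2}\sqrt\kappa)$ | any |
| CSVRG (Mavrothalassitis et al., 2024) | $\widetilde O(n(\kappa K)^{2/3}+\kappa^2K)$ | any |
| **DRGM (this paper, Theorem 1)** | $\widetilde O(\mathcal C)$ | random or i.i.d. |
| **Lower bound (this paper, Theorem 3)** | $\Omega(\mathcal C)$, for $3\le\kappa\le K^2$ | random or i.i.d. |

For fixed $L,G,\mu$, there are three main consequences.

1. DRGM costs $\widetilde O(n+\epsilon^{-2/3})$, so the dependence on $n$ and $\epsilon$ becomes additive. The cost is nearly linear whenever $\epsilon\ge n^{-3/2}$. The bound for CSVRG is $\widetilde O(n^{4/3})$ at $\epsilon=1/n$ and $\widetilde O(n^{3/2})$ at $\epsilon=n^{-3/2}$.

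2. At $\epsilon=n^{-3}$, the lower bound is $\Omega(n^2)=\Omega(n/\epsilon^{1/3})$. Hence no randomized algorithm has complexity $O(n/\epsilon^\alpha)$ with $\alpha<1/3$, even on i.i.d. data.

3. All $n$ models can be computed to within any fixed fraction of the influence scale $G/(\mu t)$ of one example, using $\widetilde O(n)$ gradients in total (Corollary 2).

### 2.2 PL setting

For nonconvex losses we process the prefixes from longest to shortest. This covers deletions in random order, as well as offline tasks such as data valuation. Under the PL condition, $\widetilde O(\kappa n+\kappa\min\{n^2,(\kappa K^2)^{2/3}\})$ gradients suffice (Theorem 4). This is optimal up to logarithmic factors for constant $\kappa\ge3$ and $n\le K^2$. We do not claim that its dependence on $\kappa$ is optimal.

### 2.3 Organization

Section 3 gives the definitions and assumptions. Sections 4, 5 and 6 contain the algorithm, the lower bound and the PL result, each with the earlier techniques it uses. The proofs are in the appendix.

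## 3 Preliminaries

Write $[t]=\{1,\dots,t\}$ and $(a)_+=\max\{a,0\}$. Norms are Euclidean, and $\widetilde O$ hides factors polylogarithmic in $n$ and $K$. The function $h$ is known, proper, closed and convex. It has a closed domain $X$, a minimizer $x_0$ and an available proximal operator.

Let $x_t^*$ minimize $\Phi_t$, and put $\Delta_t(x):=\Phi_t(x)-\Phi_t(x_t^*)$. We assume $\kappa\ge1$ and $K\ge1$. Note that $G^2/\mu=K^2\epsilon$.

**Definition 1.** An output $x_t$ is an *$\epsilon$-approximate solution* at stage $t$ if $\mathbb E\Delta_t(x_t)\le\epsilon$. The expectation is over the data sequence and the algorithm.

**Definition 2.** One call to the *stochastic first-order oracle* (SFO) takes $(j,x)$ and returns $f_j(x)$ and $\nabla f_j(x)$. An algorithm is *online* if it produces $x_t$ before querying any $f_j$ with $j>t$.

**Assumption 1 (Smoothness and bounded gradients).** Each $\nabla f_j$ is $L$-Lipschitz on $\mathbb R^d$, and $\|\nabla f_j(x)\|\le G$ for $x\in X$.

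**Assumption 2 (Convexity).** Each $f_j$ is convex and $h$ is $\mu$-strongly convex.

These assumptions cover smooth, $\mu$-strongly convex losses on $\mathbb R^d$ that are minimized over a compact convex set $X$ on which their gradients are bounded by $G$. Indeed, one can move a quadratic centered in $X$ into $h$. Since $X$ then has diameter at most $2G/\mu$, this increases $G$ by at most a factor of three.

**Assumption 3 (Random order).** The sequence $f_1,\dots,f_n$ is a uniformly random permutation of a fixed collection of functions.

Conditioning on the unordered sample shows that a guarantee under Assumption 3 also holds for i.i.d. losses. We therefore prove upper bounds under Assumption 3 and the lower bound for i.i.d. losses.

**PL setting.** In Section 6, we replace Assumption 2 by the following composite form of the PL condition (see Karimi et al., 2016), which Assumption 2 implies.

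**Assumption 4 (PL condition).** For every order and every $t$, the function $\Phi_t$ attains its minimum, and
$$\operatorname{dist}\big(0,\nabla\bar f_t(x)+\partial h(x)\big)^2\ge2\mu\Delta_t(x)\qquad\text{for all }x\in X.$$

## 4 DRGM

The Dyadic Recursive Gradient Method (DRGM) divides the stages into phases $[N,2N)$, where $N$ is a power of two. Within a phase, the minimizers at stages $m$ apart have expected squared distance $O(m/N^2)$, as for a random walk. Carrying a gradient estimate across $m$ stages therefore needs a minibatch whose size is only proportional to $m$.

We obtain the estimate at stage $t$ from the one at stage $t-m$, where $m$ is the largest power of two dividing $t$. Each estimate then contains logarithmically many sampling errors, and every level of the resulting tree obeys the same cost bound.

> **Algorithm 1: DRGM, phase $[N,2N)$**
>
> Let $H=1+\log_2N$. Let $w$ be the largest power of two not exceeding $\max\{1,N^2/(32K^2)\}$.
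>
> **For** $t=N,\dots,\min\{2N-1,n\}$:
>
> 1. If $w$ does not divide $t-N$, output $x_t=x_{t-1}$ and go to the next stage.
> 2. Let $m$ be the largest power of two dividing $t$. Set $p=t-m$ and $b=\lceil1000H\kappa(1+K^2m/N^2)\rceil$.
> 3. *Full step.* If $t=N$ or $b\ge N$, set $\Psi_t=\Phi_t$, output $x_t=\mathrm{Solve}(\Psi_t)$, and set $v_t=\nabla\bar f_t(x_t)$.
> 4. *Recursive step.* Otherwise, draw independent lists $I,I'$, each of $b$ i.i.d. uniform indices from $[p]$. Define
> $$g_I(x)=\frac pt\Big[\langle v_p,x\rangle+\frac1b\sum_{j\in I}\big(f_j(x)-\langle\nabla f_j(x_p),x\rangle\big)\Big]+\frac1t\sum_{j=p+1}^tf_j(x).$$
> Set $\Psi_t=g_I+h$, output $x_t=\mathrm{Solve}(\Psi_t)$, and set $v_t=\nabla g_{I'}(x_t)$.

Here $\mathrm{Solve}$ runs Katyusha from $x_0$ to expected suboptimality $\epsilon':=\epsilon/(100HK)^2$.

Let $N_0$ be the smallest power of two with $N_0\ge8K^2$. The complete algorithm runs the phases $N<N_0$. If stage $N_0$ is reached, it takes one full step there and keeps that output at all later stages.

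The update of $v_t$ uses the recursive estimator of SARAH and SPIDER (Nguyen et al., 2017; Fang et al., 2018). Estimators with several scales appear in multilevel Monte Carlo (Heinrich, 2001), SNVRG (Zhou et al., 2018) and private optimization (Arora et al., 2023).

The linear correction in $g_I$ is as in DANE (Shamir et al., 2014). We analyze it by algorithmic stability (Bousquet and Elisseeff, 2002; Shalev-Shwartz et al., 2010). Stability has been applied to minibatch subproblems by Wang et al. (2017), to corrected minibatch subproblems in arXiv:2612.46078, and to random-order online learning by Sherman et al. (2021).

### 4.1 Convergence results of DRGM

Define
$$R(N):=\min\Big\{N,\ \frac{K^2}N,\ \frac{\kappa K^2}{N^2}\Big\},\qquad c(N):=\big(N+\sqrt{N\kappa}\big)\big(1+R(N)\big).$$

**Theorem 1.** *Suppose Assumptions 1–3 hold. DRGM is online and has the following guarantees.*

1. *(One phase) Algorithm 1 outputs an $\epsilon$-approximate solution at every stage of $[N,2N)$ using at most $\widetilde O(c(N))$ SFO calls.*
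2. *(All stages) The complete algorithm outputs an $\epsilon$-approximate solution at every stage $t\in[n]$ using at most $\widetilde O(\mathcal C)$ SFO calls.*

**Remark.** A single solve at stage $N$ costs $\widetilde O(N+\sqrt{N\kappa})$. Thus the $N$ problems in a phase cost as much as $1+R(N)$ separate solves.

Each phase starts afresh, so it may use its own accuracy. Adding the $t$-th example moves the minimizer by at most $2G/(\mu t)$, which motivates the following choice.

**Corollary 2.** *Suppose Assumptions 1–3 hold, and let $\alpha\in(0,1]$. With $\widetilde O(n\kappa/\alpha^2)$ SFO calls, one can compute online points satisfying*
$$\mathbb E\|x_t-x_t^*\|^2\le\Big(\frac{\alpha G}{\mu t}\Big)^2\qquad\text{for all }t\in[n].$$

## 5 Lower Bound

We now show that both parts of Theorem 1 are tight up to logarithmic factors.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that the following holds when $3\le\kappa\le K^2$, $c_0K^2\ge1$, and the dimension is sufficiently large. Consider a randomized algorithm that makes at most $Q$ SFO calls, with all $n$ losses accessible from the start. Suppose its guarantee holds for i.i.d. losses from every finitely supported distribution satisfying Assumptions 1 and 2.*

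1. *(One phase) Let $1\le N\le\min\{(n+1)/2,c_0K^2\}$. If the algorithm outputs an $\epsilon$-approximate solution at every stage of $[N,2N)$, then $Q=\Omega(c(N))$.*
2. *(All stages) If it does so at every stage of $[n]$, then $Q=\Omega(\mathcal C)$.*

**Remark.** The condition $\kappa\le K^2$ says that $L\le G^2/\epsilon$. We do not determine the exact complexity for larger $L$.

The difficulty is that an i.i.d. instance cannot prescribe the path of the minimizer. In our construction, three coordinates of the minimizer follow a rescaled random walk. We partition $\mathbb R^3$ into cubes and hide an independent optimization problem in each cube. A query gives information about only one cube, and a three-dimensional walk keeps entering new cubes at a constant rate.

The problem inside a cube is built from standard components. These are the function of Nemirovski and Yudin (1983), local smoothing (Guzmán and Nemirovski, 2015), random hidden vectors (Woodworth and Srebro, 2016; Diakonikolas and Guzmán, 2020), and separate coordinates for separate losses (Lan and Zhou, 2018).

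## 6 Nonconvex Losses under PL Condition

Without convexity, the stability argument is unavailable. We avoid it by processing the stages in the order $n,n-1,\dots,1$, so that each data set is a uniformly random subset of the preceding one.

At each node of the tree, we run the inner loop of the proximal SSRGD method of Li and Li (2022). From that paper we also take the technique of keeping the negative squared step length in the descent inequality and using it to control the variance of the recursive estimator.

> **Algorithm 2: DRGM-PL, phase $(n_0/2,n_0]$**
>
> Let $N=n_0/2$, $H=1+\lceil\log_2n\rceil$ and $T=\lceil10\kappa\log(4K^2)\rceil$. Let $w$ be the largest power of two not exceeding $\max\{1,N^2/K^2\}$.
>
> Obtain $x_{n_0}$ by $T$ exact proximal gradient steps on $\Phi_{n_0}$ from $x_0$, with step size $1/(2L)$. Set $v_{n_0}=\nabla\bar f_{n_0}(x_{n_0})$.
>
> **For** $t=n_0-1,n_0-2,\dots$ while $t>N$:
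>
> 1. If $w$ does not divide $n_0-t$, output $x_t=x_{t+1}$ and go to the next stage.
> 2. Let $m$ be the largest power of two dividing $n_0-t$. Set $p=t+m$ and $b=\lceil96H(\kappa(1+K^2m/N^2)+T)\rceil$.
> 3. Set $x=x_p$ and $v=\big(pv_p-\sum_{j=t+1}^p\nabla f_j(x_p)\big)/t$.
> 4. Repeat $T$ times, each time with a fresh list $I$ of $b$ i.i.d. uniform indices from $[t]$:
> $$x^+=\operatorname{prox}_{h/(2L)}\Big(x-\frac v{2L}\Big),\qquad v\leftarrow v+\frac1b\sum_{j\in I}\big(\nabla f_j(x^+)-\nabla f_j(x)\big),\qquad x\leftarrow x^+.$$
> If $b\ge t$, use $v=\nabla\bar f_t(x)$ throughout instead.
> 5. Output $x_t=x$ and set $v_t=v$.

The first phase has $n_0=n$, and each later phase replaces $n_0$ by $\lfloor n_0/2\rfloor$.

### 6.1 Convergence results of DRGM-PL

**Theorem 4.** *Suppose Assumptions 1, 3 and 4 hold. DRGM-PL outputs an $\epsilon$-approximate solution at every stage $t\in[n]$. Its number of SFO calls is at most*
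$$\widetilde O\Big(\kappa n+\kappa\min\big\{n^2,(\kappa K^2)^{2/3}\big\}\Big).$$

**Remark.** Theorem 3 applies to this setting, because it allows arbitrary access to the sequence and its instances satisfy Assumption 4.

## Appendix A. Missing Proofs for Section 4 DRGM

### A.1 Tools

We use two published results.

**Proposition 5** (Allen-Zhu, 2018, Theorem 2.1). *Let $\Psi$ be the sum of a $\mu$-strongly convex $h$ and an average of $k$ convex $L$-smooth functions. Given a point with suboptimality at most $A$, Katyusha reaches expected suboptimality $\epsilon'$ with $O((k+\sqrt{kL/\mu})\log(2+A/\epsilon'))$ component gradients.*

**Proposition 6** (Xiao and Zhang, 2014, Lemma 1). *Define $V_t(x,y):=\frac1t\sum_{j\le t}\|\nabla f_j(x)-\nabla f_j(y)\|^2$. Under Assumptions 1 and 2, $V_t(x,x_t^*)\le2L\Delta_t(x)$ for all $x\in X$.*

If $\Psi,\Psi'$ are $\mu$-strongly convex with domain $X$ and minimizers $x,x'$, adding their quadratic growth inequalities gives
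$$\mu\|x-x'\|^2\le(\Psi-\Psi')(x')-(\Psi-\Psi')(x). \tag{2}$$
In particular, replacing one loss of weight $1/s$ moves the minimizer by at most $2G/(\mu s)$.

**Lemma 7 (Drift).** *Under Assumptions 1–3, for $s\le t$,*
$$\mathbb E\big[\Delta_t(x_s^*)+\Delta_s(x_t^*)\big]\le\frac{2G^2}\mu\Big(\frac1s-\frac1t\Big).$$

**Proof.** Assume $s<t$. The random variable on the left equals $(\bar f_t-\bar f_s)(x_s^*)-(\bar f_t-\bar f_s)(x_t^*)$. The second term has mean zero, because $x_t^*$ is symmetric in $f_1,\dots,f_t$.

Let $x'$ be the value of $x_s^*$ after swapping $f_1$ and $f_{s+1}$. By exchangeability, the first term has mean
$$\frac{t-s}t\,\mathbb E[f_{s+1}(x_s^*)-f_1(x_s^*)]=\frac{t-s}t\,\mathbb E[f_1(x')-f_1(x_s^*)]\le\frac{t-s}t\cdot\frac{2G^2}{\mu s},$$
where the inequality uses (2). ∎

### A.2 Proof of Theorem 1

Fix a phase and put $\delta:=G^2/(\mu N^2)=\epsilon K^2/N^2$. For stages in this phase, the bound in Lemma 7 is at most $2\delta(t-s)$.

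Call $s$ a *node* if $w$ divides $s-N$. Its *depth* is the number of ones in the binary expansion of $s-N$, which is less than $H$. For a node $s>N$, we have $m\ge w$, and its parent $p=s-m$ is a node of depth one less. Write
$$\hat x_s:=\arg\min\Psi_s,\qquad e_s:=v_s-\nabla\bar f_s(x_s).$$

**Inexact solves.** A full step has $\|v_s\|\le G$, and a recursive step has $\|v_s\|\le\|v_p\|+2G$. Hence $\Psi_s-h$ and every $\Phi_t-\Psi_s$ are $4HG$-Lipschitz on $X$. By strong convexity of $\Psi_s$, for every $t$,
$$\mathbb E[\Phi_t(x_s)-\Phi_t(\hat x_s)]\le\epsilon'+4HG\sqrt{2\epsilon'/\mu}\le\epsilon/8. \tag{3}$$
The same Lipschitz bound shows that $\Psi_s(x_0)-\min\Psi_s\le8H^2G^2/\mu$ and that $\Delta_t(\hat x_s)$ is bounded.

**One recursive step.** We claim that a recursive step at $s$ satisfies
$$\mathbb E\Delta_s(\hat x_s)\le\frac4{\mu b}\,\mathbb EV_p(\hat x_s,x_p)+\frac2\mu\,\mathbb E\|e_p\|^2. \tag{4}$$

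Condition on the order and on $(x_p,v_p)$. Let $D_j(x):=f_j(x)-\langle\nabla f_j(x_p),x\rangle$. The mean of $\Psi_s$ over $I$ is $\widetilde\Phi:=\Phi_s+\frac ps\langle e_p,\cdot\rangle$.

Let $j$ be the first index of $I$. Replace it by an independent copy $j'$, and call the new minimizer $\hat x'$. Define
$$Z:=D_{j'}(\hat x_s)-D_{j'}(\hat x')+D_j(\hat x')-D_j(\hat x_s),\qquad U:=\|\nabla D_{j'}(\hat x_s)\|+\|\nabla D_j(\hat x')\|.$$
By (2) and convexity,
$$\mu b\|\hat x_s-\hat x'\|^2\le Z\le U\|\hat x_s-\hat x'\|,$$
so $Z\le U^2/(\mu b)$. The index $j'$ is independent of $\hat x_s$, and $j$ is independent of $\hat x'$. Therefore $\mathbb EU^2\le4\,\mathbb EV_p(\hat x_s,x_p)$. By symmetry of the indices,
$$\mathbb E[\widetilde\Phi(\hat x_s)-\Psi_s(\hat x_s)]=\frac p{2s}\,\mathbb EZ\le\frac2{\mu b}\,\mathbb EV_p(\hat x_s,x_p).$$

Moreover, $\mathbb E\Psi_s(\hat x_s)\le\mathbb E\Psi_s(x_s^*)=\widetilde\Phi(x_s^*)$, and strong convexity gives
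$$\|e_p\|\,\|\hat x_s-x_s^*\|\le\|e_p\|^2/\mu+\Delta_s(\hat x_s)/2.$$
Combining these three inequalities and rearranging proves (4).

**Accuracy at the nodes.** We show by induction that every node $s$ satisfies
$$\mathbb E\Delta_s(\hat x_s)\le\frac\epsilon8,\qquad\mathbb E\Delta_s(x_s)\le\frac\epsilon4,\qquad\mathbb E\|e_s\|^2\le\operatorname{depth}(s)\,\frac{\mu\epsilon}{32H}. \tag{5}$$
The second bound follows from the first and (3). At a full step, $\hat x_s=x_s^*$ and $e_s=0$, so (5) holds.

Consider a recursive step. Since $s\le2p$, Proposition 6 gives, for $x\in X$,
$$\begin{aligned}V_p(x,x_p)&\le3\big[V_p(x,x_s^*)+V_p(x_s^*,x_p^*)+V_p(x_p^*,x_p)\big]\\&\le6L\big[2\Delta_s(x)+\Delta_p(x_s^*)+\Delta_p(x_p)\big].\end{aligned}\tag{6}$$
Let $A=\mathbb E\Delta_s(\hat x_s)$, and recall that $b\ge1000H\kappa(\epsilon+\delta m)/\epsilon$. By (4), (6), Lemma 7 and the induction hypothesis,
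$$A\le\frac{24\kappa}b\Big(2A+2\delta m+\frac\epsilon4\Big)+\frac\epsilon{16}\le0.048A+0.048\epsilon+\frac\epsilon{16}.$$
Hence $A\le\epsilon/8$.

The list $I'$ is independent of $x_s$. Thus $e_s=\frac ps(e_p+\xi)$, where $\xi$ has conditional mean zero and conditional second moment at most $V_p(x_s,x_p)/b$. Using (6) again,
$$\mathbb E\|e_s\|^2\le\mathbb E\|e_p\|^2+\frac{12L(\epsilon+\delta m)}b\le\mathbb E\|e_p\|^2+\frac{\mu\epsilon}{32H}.$$
This proves (5).

**Accuracy between nodes.** Let $s$ be a node, and let $t$ be a stage of the phase with $s<t<s+w$. Then $w>1$, so $\delta w\le\epsilon/32$. If $s$ is a full step, Lemma 7 and (3) give $\mathbb E\Delta_t(x_s)\le2\delta w+\epsilon/8\le\epsilon$.

For a recursive step, we must control the losses that arrive after stage $s$. Put
$$\ell_j:=(f_j+h)(\hat x_s)-(f_j+h)(x_s^*).$$
Take $p<i\le s<j\le t$. Swapping $f_i$ and $f_j$ preserves the distribution of the sequence. It leaves $x_p$, $v_p$ and the losses indexed by $I$ unchanged. By (2), it moves each of $\hat x_s$ and $x_s^*$ by at most $2G/(\mu s)$. Since $h$ cancels in $\ell_j-\ell_i$,
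$$\mathbb E\ell_j\le\mathbb E\ell_i+\frac{4G^2}{\mu s}. \tag{7}$$
We also have
$$\sum_{i=p+1}^s\ell_i=s\Delta_s(\hat x_s)-p\big[\Phi_p(\hat x_s)-\Phi_p(x_s^*)\big]\le s\big[\Delta_s(\hat x_s)+\Delta_p(x_s^*)\big].$$
Average (7) over $i$, and apply (5), Lemma 7 and $w\le m$. This yields
$$\frac1t\sum_{j=s+1}^t\mathbb E\ell_j\le\frac wm\Big(\frac\epsilon8+2\delta m\Big)+4\delta w\le\frac\epsilon8+6\delta w.$$
Consequently,
$$\mathbb E\Delta_t(\hat x_s)=\mathbb E\Big[\Delta_t(x_s^*)+\frac st\Delta_s(\hat x_s)+\frac1t\sum_{j=s+1}^t\ell_j\Big]\le\frac\epsilon4+8\delta w\le\frac\epsilon2.$$
Together with (3), this gives $\mathbb E\Delta_t(x_s)\le\epsilon$.

**Cost of one phase.** The logarithm in Proposition 5 is $O(\log(2HK))$, so a full step costs $\widetilde O(N+\sqrt{N\kappa})$.

In a recursive step, split each sampled term of $g_I$ into $\lceil m/b\rceil$ equal parts. This writes $g_I$ as an average of at most $b+2m$ convex $3L$-smooth functions. Since $b\ge\kappa$, the step costs $\widetilde O(b+m)$.

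Recall that $m\ge w\ge\max\{1,N^2/(64K^2)\}$. There are two cases.

- If $\kappa>N$, every node is a full step. There are $O(1+\min\{N,K^2/N\})=O(1+R(N))$ nodes.
- If $\kappa\le N$, a node $s>N$ costs $\widetilde O(m+\min\{b,N\})$, where $b=O(H\kappa K^2m/N^2)$. At most $N/m$ nodes have a given value of $m$. Together they cost $\widetilde O(N+\min\{N^2,\kappa K^2/N\})$, and there are at most $H$ values of $m$.

In both cases the total is $\widetilde O(c(N))$, which proves part 1.

**All stages.** For $t\ge N_0$, Lemma 7 and (3) give $\mathbb E\Delta_t(x_{N_0})\le2K^2\epsilon/N_0+\epsilon/8\le\epsilon$.

Let $\bar n=\min\{n,K^2\}$, $N_1=\min\{K,(\kappa K^2)^{1/3}\}$ and $N_*=\min\{n,N_1\}$. For $N\le N_1$, we have $R(N)=N$. For $N\ge N_1$,
$$(N+\sqrt{N\kappa})R(N)=\Theta\big(K^2\min\{\kappa/N,\sqrt{\kappa/N}\}\big).$$
The sum over phases therefore consists of geometric series, and
$$\sum_Nc(N)=O\big(\bar n+\sqrt{\bar n\kappa}+N_*^2+N_*^{3/2}\sqrt\kappa\big).$$
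The second term can be dropped because $\bar n\le N_*^3$. Finally, considering $\kappa\le K$ and $\kappa>K$ separately gives
$$\bar n+N_*^2+N_*^{3/2}\sqrt\kappa=\Theta(\mathcal C). \tag{8}$$
This proves part 2. ∎

### A.3 Proof of Corollary 2

Run every phase $N\le n$ with the accuracy for which $K=3N/\alpha$. For $t\in[N,2N)$,
$$\mathbb E\|x_t-x_t^*\|^2\le\frac{2G^2}{\mu^2K^2}\le\Big(\frac{\alpha G}{\mu t}\Big)^2.$$
Also, $c(N)=O(N+\sqrt{N\kappa}+\kappa K^2/N)=O(N\kappa/\alpha^2)$. Summing over phases proves the claim. ∎

## Appendix B. Missing Proofs for Section 5 Lower Bound

By rescaling, assume $\mu=G=1$, so that $L=\kappa$ and $\epsilon=K^{-2}$. Fix $N$ as in part 1 of Theorem 3, and set
$$\lambda=\frac\kappa3,\quad T=\max\Big\{1,\Big\lfloor\sqrt{\tfrac{\lambda}{32N}}\Big\rfloor\Big\},\quad\gamma=\frac{64\sqrt{NT}}K,\quad\theta=\frac\gamma{\sqrt{\min\{NT,\lambda\}}},\quad\sigma=\frac{16\gamma^2}\lambda.$$
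Then $\theta\le\gamma$ and $\sigma\le16\theta^2$. Since $NT\le\sqrt{c_0}K^2$, a sufficiently small $c_0$ ensures $\gamma\le1/10$.

### B.1 The problem inside one cube

Let $z=(z^1,\dots,z^T)$, with each $z^i\in\{\pm D^{-1/2}\}^D$. The integer $D$ is chosen later. For $u\in\mathbb R$ and $y=(y^1,\dots,y^T)\in(\mathbb R^D)^T$, define
$$r(y)=\gamma\max_i\|y^i\|,\qquad\omega(y)=2\big(r(y)-3\theta^2\big)_+,\qquad l_i(u,y)=\theta u+\gamma\langle z^i,y^i\rangle-(i-1)\sigma.$$
The functions $\omega,l_1,\dots,l_T$ are convex and $2\gamma$-Lipschitz.

For a convex $2\gamma$-Lipschitz function $\psi$, let $S\psi(a)=\min_{a'}\{\psi(a')+\frac\lambda2\|a'-a\|^2\}$ be its Moreau envelope. The envelope is convex and $\lambda$-smooth, and
$$\nabla S\psi(a)=g\iff g\in\partial\psi(a-g/\lambda). \tag{9}$$
In particular, its value and gradient at $a$ depend only on $\psi$ in the closed ball of radius $2\gamma/\lambda$ around $a$. Define
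$$\psi_z^k:=S\max\{\omega,l_1,\dots,l_k\},\qquad\psi_z:=\psi_z^T.$$
By (9), $\|\nabla\psi_z\|\le2\gamma$ and $0\le\partial_u\psi_z\le\theta$.

**Lemma 8.** *Let $|u|\le11\theta$.*

1. *If $u=-11\theta$ or $r(y)\ge25\theta^2$, then every $\psi_z^k$ has the same value and gradient as $S\omega$ at $(u,y)$.*
2. *If $k\in[T]$ and $\gamma|\langle z^i,y^i\rangle|\le\sigma/4$ for all $i\ge k$, then $\psi_z$ and $\psi_z^k$ have the same value and gradient at $(u,y)$.*
3. *For $t\in[N,2N)$, the minimizer of $\frac12\|y\|^2+\frac1t\psi_z(11\theta,y)$ is given by $y^i=-\gamma\pi_iz^i/t$. Here $\pi$ is a probability vector that does not depend on $z$, and $\pi_i\ge1/(2T)$.*

**Proof.** Within distance $2\gamma/\lambda$ of $(u,y)$, the difference of two pieces changes by at most $8\gamma^2/\lambda=\sigma/2$. We may therefore delete any piece that lies at least $\sigma/2$ below a retained piece at $(u,y)$.

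Under either condition in part 1,
$$l_i-\omega\le\theta u+\min\{r(y),6\theta^2-r(y)\}\le-8\theta^2\le-\sigma/2.$$
Under the condition in part 2, $l_i\le l_k-\sigma/2$ for all $i>k$. This proves both parts.

For part 3, set
$$\nu=\gamma^2\Big(\frac1t+\frac1\lambda\Big),\qquad\pi_i=\frac1T+\Big(\frac{T+1}2-i\Big)\frac\sigma\nu.$$
The $\pi_i$ sum to one. Since $\sigma/\nu\le32N/\lambda$ and $32NT(T-1)\le\lambda$, we have $|\pi_i-1/T|\le1/(2T)$. Also $\nu/T\le2\theta^2$, so $\nu\pi_i\le3\theta^2$.

Let $a=(11\theta,y)$ with the claimed $y$, and let $g=\sum_i\pi_i\nabla l_i$. The $i$-th block of $a-g/\lambda$ is $-\nu\pi_iz^i/\gamma$. At this point $\omega=0$, and for every $i$,
$$l_i=11\theta^2-\theta^2/\lambda-\nu\pi_i-(i-1)\sigma=11\theta^2-\theta^2/\lambda-\nu\pi_1>0.$$
Thus all the $l_i$ attain the maximum, and (9) gives $\nabla\psi_z(a)=g$. Hence $y+\frac1t\nabla_y\psi_z(a)=0$, as required. ∎

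### B.2 The hard distribution

Fix a smooth $\mathbb Z^3$-periodic function $\chi:\mathbb R^3\to[-1,1]$ that equals $1$ on $[1/4,3/4]^3$ and equals $-1$ near the boundary of $[0,1]^3$. Let $C_0\ge1$ bound $\|\nabla\chi\|$ and $\|\nabla^2\chi\|$. Set
$$m=16+\lceil(352C_0N\theta)^2\rceil,\qquad M=\lfloor N/m\rfloor,\qquad\rho=\frac{\sqrt m}{32N}\ge11C_0\theta.$$
Assume for now that $M\ge1$.

Draw $\xi$ uniformly from $[0,\rho)^3$. Partition $\mathbb R^3$ into the cubes $\xi+\rho(c+[0,1)^3)$, $c\in\mathbb Z^3$, and let $c(q)$ index the cube containing $q$. The *core* of cube $c$ is $\xi+\rho(c+[1/4,3/4]^3)$. The function
$$u(q):=11\theta\,\chi\big((q-\xi)/\rho\big)$$
satisfies $\|\nabla u\|\le1$ and $\theta\|\nabla^2u\|\le1$.

The variable is $x=(q,y_1,\dots,y_{n^2})$, where $q\in\mathbb R^3$ and $y_j\in(\mathbb R^D)^T$. Let $h(x)=\frac12\|x\|^2$ on $X=\{\|x\|\le1/4\}$, and $h=+\infty$ elsewhere. For $j\in[n^2]$, draw $a_j\in\{\pm1/4\}^3$ and all the vectors $z_{j,c}^i$ uniformly and independently. Define
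$$F_j(x)=\frac12\|q\|^2-\langle a_j,q\rangle+\psi_{z_{j,c(q)}}\big(u(q),y_j\big). \tag{10}$$
The losses are i.i.d. uniform draws from $F_1,\dots,F_{n^2}$.

**Lemma 9.** *Every realization of (10) satisfies Assumptions 1 and 2.*

**Proof.** By Lemma 8(1), the last term of (10) does not depend on $z$ near the boundaries of the cubes. Thus, around every point, $F_j$ agrees with the function obtained by using one fixed $z$ in (10). Convexity and $L$-smoothness on $\mathbb R^d$ can be checked locally, so we may fix $z$.

The function $\psi_z$ is a supremum of affine functions whose coefficient $\beta$ of $u$ lies in $[0,\theta]$. Each function $\frac12\|q\|^2+\beta u(q)$ is convex, so $F_j$ is convex.

By the chain rule, the smoothness constant of $F_j$ is at most $1+\lambda+\theta\sup\|\nabla^2u\|\le\lambda+2\le\kappa$. On $X$, its gradient has norm at most $1/4+\sqrt3/4+2\gamma\le1$. ∎

### B.3 Proof of Theorem 3

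With probability at least $1/2$, the $n$ sampled indices are distinct. Condition on this event and relabel so that $f_j=F_j$ for $j\le n$. By the accuracy guarantee and strong convexity,
$$\mathbb E\|x_t-x_t^*\|^2\le4\epsilon\qquad\text{for }t\in[N,2N). \tag{11}$$
Give the algorithm the sampled indices, $\xi$ and all the $a_j$ for free. We may assume that its outputs lie in $X$. Suppose for contradiction that $Q\le NTM/32$.

**The minimizer visits many cubes.** For $0\le k<M$, define
$$t_k=N+km,\qquad q_k=\frac1{2t_k}\sum_{j\le t_k}a_j.$$
Call $k$ *good* if $q_k$ lies in a core and $c(q_l)\ne c(q_k)$ for all $l>k$. Distinct good indices have distinct cubes. Because of the random shift, $q_k$ lies in a core with probability $1/8$.

Now condition on $\xi$ and $a_1,\dots,a_{t_k}$. The event $c(q_l)=c(q_k)$ requires each of three independent sums of $(l-k)m$ random signs to lie in a prescribed interval. Each interval has length $8t_l\rho\le\sqrt m/2$, so it contains at most $\sqrt m/4+1\le\sqrt m/2$ possible values. Each value has probability at most $((l-k)m)^{-1/2}$.

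The conditional probability of any return to the cube $c(q_k)$ is therefore at most $\frac18\sum_{i\ge1}i^{-3/2}<\frac12$. It follows that
$$\mathbb E[\text{number of good indices}]\ge M/16. \tag{12}$$

For good $k$, we have $u(q_k)=11\theta$ and $\nabla u(q_k)=0$. Consider the point with
$$q=q_k,\qquad y_j^i=-\frac{\gamma\pi_i}{t_k}\,z^i_{j,c(q_k)}\quad(j\le t_k),\qquad y_j=0\quad(j>t_k). \tag{13}$$
Its squared norm is at most $3/64+\gamma^2<1/16$, so it lies in the interior of $X$. By Lemma 8(3), the gradient of $\Phi_{t_k}$ vanishes there. Thus (13) is $x_{t_k}^*$.

**Each query reveals one vector.** Consider an idealized oracle with a counter $k_{j,c}$ for every $(j,c)$, initially zero. On a query $(j,x)$, let $c=c(q)$. If $k_{j,c}<T$, the oracle increments this counter and reveals $z_{j,c}^{k_{j,c}}$. It then answers using (10) with $\psi_z$ replaced by $\psi_z^{k_{j,c}}$.

These answers depend only on the free information and the revealed vectors. Given the idealized transcript and the algorithm's random bits, the unrevealed vectors therefore remain independent and uniform.

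By Lemma 8(1) and (2), an idealized answer is correct unless $r(y_j)<25\theta^2$ and some vector $z_{j,c}^i$ that was unrevealed before the query satisfies $\gamma|\langle z_{j,c}^i,y_j^i\rangle|>\sigma/4$. By Hoeffding's inequality, the probability that this ever happens is at most
$$\zeta:=2QT\exp\Big(-\frac{D\sigma^2}{32(25\theta^2)^2}\Big).$$
Choose $D$ so that $\zeta\le\epsilon$ for all $Q\le NTM/32$. The real and idealized executions then coincide with probability at least $1-\epsilon$.

**Unrevealed vectors cause error.** Work in the idealized execution, and condition on its transcript, the free information and the algorithm's random bits. Suppose that $k$ is good, $j\le N$, and $z^i_{j,c(q_k)}$ is never revealed. This is a unit vector with conditional mean zero. By (13), the expected squared error in block $(j,i)$ at stage $t_k$ is at least
$$(\gamma\pi_i/t_k)^2\ge\frac{\gamma^2}{16N^2T^2}.$$

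At most $Q$ vectors are revealed, and good indices use distinct cubes. By (12), the idealized outputs satisfy
$$\sum_{k<M}\mathbb E\|x_{t_k}-x_{t_k}^*\|^2\ge\Big(\frac{NTM}{16}-Q\Big)\frac{\gamma^2}{16N^2T^2}\ge\frac{M\gamma^2}{512NT}=8M\epsilon.$$
Squared distances in $X$ are at most $1/4$, so the corresponding sum for the real outputs is at least $7M\epsilon$. This contradicts (11). Hence $Q>NTM/32$.

**Conclusion.** If $M=0$, replace the partition by the single cell $\mathbb R^3$ and set $u\equiv11\theta$. Use only the stage $t_0=N$, at which (13) now always holds. The same argument gives $Q>NT/32$. Thus in every case $Q=\Omega(NT\max\{1,M\})$.

Our parameters satisfy
$$NT=\Theta(N+\sqrt{N\kappa}),\qquad\theta^2=\frac{4096\max\{1,N/\lambda\}}{K^2}.$$
Therefore $N/m=\Omega(\min\{N,1/(N\theta^2)\})=\Omega(R(N))$, which proves part 1.

For part 2, let $n'=\min\{(n+1)/2,c_0K^2\}$. Taking $N=\lfloor n'\rfloor$ gives $Q=\Omega(\min\{n,K^2\})$. Taking $N=\lfloor\min\{n',N_*\}\rfloor=\Theta(N_*)$, for which $R(N)=N$, gives $Q=\Omega(N_*^2+N_*^{3/2}\sqrt\kappa)$. Part 2 follows from (8). ∎

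## Appendix C. Missing Proofs for Section 6 PL Condition

**Proof of Theorem 4.** Fix a phase and let $\delta=\epsilon K^2/N^2$. Its nodes are the stages $t$ for which $w$ divides $n_0-t$. The depth of a node is the number of ones in the binary expansion of $n_0-t$.

**Drift.** Let $p$ be a node and let $N<t<p$. Condition on the unordered collection of the first $p$ losses and on $f_{p+1},\dots,f_n$. All sampling is uniform, so $x_p$ is conditionally independent of the order of the first $p$ losses. Choose $x_p^*$ as a function of their unordered collection.

Then $\mathbb E\Phi_t(x)=\mathbb E\Phi_p(x)$ for both $x=x_p$ and $x=x_p^*$. Hence
$$\begin{aligned}\mathbb E\Delta_t(x_p)&=\mathbb E\Delta_p(x_p)+\mathbb E\Delta_t(x_p^*)\\&\le\mathbb E\Delta_p(x_p)+\frac1{2\mu}\,\mathbb E\|\nabla\bar f_t(x_p^*)-\nabla\bar f_p(x_p^*)\|^2\\&\le\mathbb E\Delta_p(x_p)+\frac{\delta(p-t)}2.\end{aligned}\tag{14}$$
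The first inequality uses Assumption 4 and $-\nabla\bar f_p(x_p^*)\in\partial h(x_p^*)$. The second uses the variance bound $\frac{G^2}t\cdot\frac{p-t}{p-1}$ for sampling without replacement.

**One proximal step.** At a node $t$, write $d=x^+-x$ and $e=v-\nabla\bar f_t(x)$. The definition of the proximal operator gives $-v-2Ld\in\partial h(x^+)$. By convexity of $h$, smoothness and Young's inequality,
$$\Delta_t(x^+)\le\Delta_t(x)-\langle e,d\rangle-\frac{3L}2\|d\|^2\le\Delta_t(x)-L\|d\|^2+\frac{\|e\|^2}{2L}. \tag{15}$$

The vector $\nabla\bar f_t(x^+)-v-2Ld$ has norm at most $3L\|d\|+\|e\|$. Assumption 4 therefore gives $\mu\Delta_t(x^+)\le9L^2\|d\|^2+\|e\|^2$. Substituting into (15), we obtain
$$\Big(1+\frac1{9\kappa}\Big)\Delta_t(x^+)\le\Delta_t(x)+\frac{11\|e\|^2}{18L}. \tag{16}$$

**Induction.** We claim that a node $t$ of depth $k$ satisfies $\mathbb E\Delta_t(x_t)\le\epsilon/2$, and that all its gradient estimates satisfy
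$$\mathbb E\|e\|^2\le\Big(\frac{2N}t\Big)^2\frac{k\mu\epsilon}{96H}\le\frac{\mu\epsilon}{24}. \tag{17}$$

Let $A$ be the expected gap of the starting point at this node. At the root, Assumption 4 and $0\in\partial h(x_0)$ give $A\le G^2/(2\mu)$. At other nodes, (14) and the induction hypothesis give $A\le(\epsilon+\delta m)/2$. In both cases $A\le K^2\epsilon$.

If the node uses exact gradients, (17) is immediate. Otherwise, its initial error is $p/t$ times the final error at its parent. It thus satisfies (17) with $k-1$ in place of $k$.

Each step adds at most $L^2\mathbb E\|d\|^2/b$ to $\mathbb E\|e\|^2$. Suppose (17) holds up to the current step. Summing (15) and using $\Delta_t\ge0$ bounds the total addition through that step by
$$\frac{L^2}b\sum\mathbb E\|d\|^2\le\frac Lb\Big(A+\frac{T\mu\epsilon}{48L}\Big)\le\frac{\mu\epsilon}b\Big(\kappa\Big(1+\frac{K^2m}{N^2}\Big)+T\Big)\le\frac{\mu\epsilon}{96H}.$$
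Thus (17) also holds for the next estimate, and hence throughout the node. Iterating (16) now gives
$$\mathbb E\Delta_t(x_t)\le\exp\Big(-\frac T{10\kappa}\Big)K^2\epsilon+\frac{11}{2\mu}\cdot\frac{\mu\epsilon}{24}\le\frac\epsilon2.$$
This proves the claim.

Stages between nodes occur only when $w>1$, in which case $\delta w\le\epsilon$. By (14), their outputs have expected gap at most $\epsilon/2+\delta w/2\le\epsilon$.

**Cost.** The root costs $\widetilde O(\kappa N)$. For each $m$, there are at most $N/m\le\min\{N,2K^2/N\}$ other nodes, and each costs $O(m+T\min\{b,N\})$. A phase therefore costs
$$\widetilde O\big(\kappa N+\kappa\min\{N^2,\kappa K^2/N\}\big).$$
Since $\min\{N^2,\kappa K^2/N\}\le\min\{n^2,(\kappa K^2)^{2/3}\}$, summing over the $O(\log n)$ phases proves the theorem. ∎
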